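# What Exits Cost the Broker: Tight Payout Bounds for S-Shapley Value in Model Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model markets shard their training data so that owners can be forgotten cheaply. S-Shapley value prices data in such markets and is updated after every exit. At any moment the prices add up to the utility of the model, which is at most one. We ask how much they can add up to over time, when each owner is settled at the price she holds as she exits. For Shapley value and $n$ owners, the classical answer is the harmonic number $H_n$. For S-Shapley value with $m$ shards of size $k\ge2$ and a monotone utility, we prove that the worst case is

$$\Theta\Big(\min\big\{\,k\,m^{1/3},\ \sqrt{mk},\ m\ln(2+k/m)\,\big\}\Big).$$

This is $\Theta(n^{1/3})$ for shards of size two and reaches $\Theta(\sqrt n)$. No other way of dividing value inside shards removes the polynomial growth: among all rules that give each shard its Shapley value, the best worst case is $\Theta(m^{1/3}\ln k)$. The exponent comes from a new maximal inequality for Shapley value along chains of monotone games. We also give tight bounds for submodular utilities, majority-vote ensembles, and arbitrary utilities.

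## 1 INTRODUCTION

In a model market, a broker trains models on the data of many owners and pays them for it. Owners may later withdraw their data. To limit retraining, the broker splits the data into shards, trains one model per shard, and aggregates the results [1].

Xia et al. [14] proposed *S-Shapley value* for this setting. It is the Owen value [10] of the partition into shards. Each shard receives its Shapley value in the game among shards, and that amount is divided among its members. They also gave algorithms that update the values after each exit.

Updated values are natural prices for later transactions. Suppose that each departing owner is settled at her current value, and call the sum of these settlements the *exit payout*. Read backwards, the same sum is what the broker spends by buying each owner's data at its value on arrival. If the sum depends on the order, owners can profit by selling in one order and cancelling at current prices in another.

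**Gaps and Challenges.** For Shapley value, the potential of Hart and Mas-Colell [5] shows that the payout is at most $H_n$ and does not depend on the order. Sharding raises two questions.

- *Size of the payout.* An exit from one shard changes the game played inside every other shard, and the payout depends on the order. *How large can it be under S-Shapley value?*
- *Source of the payout.* A broker could keep the value of each shard and divide it differently. *Can any such rule restore a logarithmic payout?*

**Contributions.** We answer both questions up to absolute constants, as summarized in Table 1. A *top-down rule* is any rule that gives each shard its Shapley value.

- We prove that along a chain of monotone $[0,1]$-valued games on $m$ players, the players' peak Shapley values sum to at most $9m^{1/3}$. This order is optimal, and it determines the best payout of any top-down rule (Theorems 4.1 and 4.4).
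- We determine the worst-case payout of S-Shapley value for monotone utilities and all $m\ge1$, $k\ge2$ (Theorem 5.2). The resulting arbitrage has the same order (Corollary 5.3).
- We settle three further utility classes. For submodular utilities, S-Shapley value is exactly optimal among top-down rules. Under majority vote, owners can collect $\Omega(\sqrt m\ln k)$ while the accuracy of the model stays fixed.

**Table 1: Worst-case exit payout for $m$ shards of size $k\ge2$, with $n=mk$. Shapley value pays at most $H_n$ in every row.**

| Utility class | S-Shapley value | Best top-down rule |
|---|---|---|
| Monotone submodular | $H_mH_k$ | $H_mH_k$ |
| Monotone | $\Theta(\min\{km^{1/3},\sqrt n,\ m\ln(2+k/m)\})$ | $\Theta(m^{1/3}\ln k)$ |
| Majority vote of monotone learners | $\Theta(\sqrt m\ln k)$ | $\Theta(\sqrt m\ln k)$ |
| Arbitrary ($m\ge2$) | $\Theta(n)$ | $\Theta(m\ln k)$ |

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat monotone utilities, first for all top-down rules and then for S-Shapley value. Section 6 covers the other classes, and Section 7 concludes.

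## 2 RELATED WORK

In this section, we place the exit payout within data valuation and cooperative game theory.

**Data valuation under deletion.** Ghorbani and Zou [3] applied Shapley value to training data. Later work updates values when the data changes [14, 15, 16] or builds anticipated deletions into the value [12]. Cianfarani and Cohen [2] study requesters who delete the points of highest Shapley value, and measure the damage to the model. These works do not bound the payments accumulated over a sequence of exits.

**Potentials and summability.** The closest results are the potential of Hart and Mas-Colell [5] and the *summability* parameter of Roughgarden and Sundararajan [11]. Our worst-case payout is essentially the summability of the valuation rule, so the measure itself is due to them. Winter [13] gave a potential for the Owen value with one component per union, which controls exits from one shard while the others stay fixed. We know of no earlier tight summability bound for the Owen value, and of no lower bound for all top-down rules. Equal division inside a union is also a standard device; Kamijo [6] applies it to the union's surplus.

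**Chains of games.** Raising the quota of a weighted voting game produces a chain of monotone games, and Oren et al. [8] study Shapley values along such chains. Our maximal inequality covers all chains. Its proof balances block length against the number of blocks, a trade-off familiar from cube-root rates in monotone regression [7].

## 3 PRELIMINARIES

In this section, we recall the two values and define the exit payout. Table 2 lists the main notation. We write $H_c=\sum_{i=1}^c1/i$ with $H_0=0$, and $\ln^+y=\max\{0,\ln y\}$. All implied constants are absolute.

**Table 2: Main notation.**

| Notation | Definition |
|---|---|
| $N$ | the set of $n=mk$ owners |
| $d_1,\dots,d_m$ | the shards, each of size $k\ge2$ |
| $d(R)$ | $\bigcup_{j\in R}d_j$ for $R\subseteq[m]$ |
| $A$ | the owners still in the market |
| $\mathcal U_A(S)$ | $\mathcal U(S\cap A)$ |
| $v_A(R)$ | the game among shards, $\mathcal U_A(d(R))$ |

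### 3.1 Shapley Value

A *game* is a real function $g$ on the subsets of a finite set. The Shapley value $SV_i(g)$ is the expected marginal contribution of $i$ in a uniformly random order. We generate such orders by independent uniform arrival times in $[0,1]$.

Under $\mathbb E_s$, let $X$ contain each player independently with probability $s$, and put $x_i=\mathbf 1[i\in X]$. Conditioning on the arrival time of $i$ gives Owen's formula [9]:

$$SV_i(g)=\int_0^1\frac{\mathbb E_s[g(X)-g(X\setminus\{i\})]}{s}\,ds=\int_0^1\frac{\mathbb E_s[(x_i-s)g(X)]}{s(1-s)}\,ds.\tag{1}$$

A game is *monotone* if adding players never decreases it. The Shapley values of a monotone $[0,1]$-valued game are nonnegative and sum to at most one.

### 3.2 Sharded Structure

A *utility* is a game $\mathcal U:2^N\to[0,1]$ with $\mathcal U(\emptyset)=0$. As in [14], the shards are given. Order the shards uniformly at random, and independently order the members of each shard uniformly at random. The S-Shapley value $SSV_i(A)$ is the expected marginal contribution of $i$ to $\mathcal U_A$ in the resulting order.

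Deleting $N\setminus A$ from this order leaves an order of the same kind. Hence $SSV_i(A)$ is the S-Shapley value of the remaining market. If $i\in d_j$ and $R_j$ is the set of shards preceding $j$, then

$$SSV_i(A)=\mathbb E\Big[SV_i\big(T\mapsto\mathcal U_A(d(R_j)\cup T)\big)\Big],\tag{2}$$

where $T$ ranges over the subsets of $d_j$.

A *rule* $\varphi$ assigns real payments $\varphi_i(A)$, $i\in A$, to each utility and each $A\subseteq N$. It is *top-down* if

$$\sum_{i\in A\cap d_j}\varphi_i(A)=SV_j(v_A)\qquad\text{for all }j.$$

This is the sharded balance property of [14], with Shapley value used among shards. We assume nothing about signs, symmetry, or linearity. S-Shapley value is top-down. So is *equal split*, which pays $SV_j(v_A)/|A\cap d_j|$ to each remaining member of $d_j$.

An exit from a shard is *greedy* if a highest-paid member of that shard leaves. Under any top-down rule, a greedy exit from $d_j$ pays at least $SV_j(v_A)/|A\cap d_j|$.

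### 3.3 Exit Payout

**Definition 3.1.** An *exit sequence* is a list $p_1,\dots,p_\tau$ of distinct owners. With $A_t=N\setminus\{p_1,\dots,p_{t-1}\}$, its *payout* under $\varphi$ is $\sum_{t=1}^{\tau}\varphi_{p_t}(A_t)$. The *worst-case payout* on a class of utilities is the supremum over that class and all exit sequences.

**Example 3.2.** Let $m=k=2$ and $\mathcal U(S)=\mathbf 1[S\ne\emptyset]$. Under S-Shapley value, emptying one shard and then the other pays $\frac14+\frac12+\frac12+1=\frac94$. Alternating between the shards pays $\frac14+\frac14+\frac12+1=2$.

**Proposition 3.3 (Hart and Mas-Colell [5]).** *Under Shapley value, the payout depends only on the set of exiting owners and is at most $H_n$.*

*Proof.* Let $P(A)=\int_0^1\mathbb E_s[\mathcal U_A(X)]\,ds/s$. By (1), $SV_p(\mathcal U_A)=P(A)-P(A\setminus\{p\})$. Moreover, $0\le P(A)\le\int_0^1(1-(1-s)^n)\,ds/s=H_n$. □

We need a variant in which the game may also decrease between exits.

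**Lemma 3.4.** *Let $i_1,\dots,i_c$ be distinct players. Let $g_1\ge\dots\ge g_{c+1}$ be $[0,1]$-valued games with $g_{a+1}(X)\le g_a(X\setminus\{i_a\})$ for all $a\le c$ and all $X$. Then $\sum_{a=1}^cSV_{i_a}(g_a)\le H_c$.*

*Proof.* For every $X$,

$$\sum_a\big(g_a(X)-g_a(X\setminus\{i_a\})\big)\le\sum_ax_{i_a}\big(g_a(X)-g_{a+1}(X)\big)\le\max_a x_{i_a}.$$

The right side has expectation $1-(1-s)^c$. Apply (1). □

## 4 EXIT PAYOUT OF TOP-DOWN RULES

In this section, we find the best payout of any top-down rule for monotone utilities. Section 4.1 proves the upper bound and Section 4.2 the lower bound.

### 4.1 A Maximal Inequality

For a monotone utility, the games $v_{A_t}$ decrease pointwise as owners exit. Each shard may wait for the moment when its value peaks, so we bound the sum of these peaks. We use Harris's inequality [4]: two increasing functions of independent bits have nonnegative covariance.

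**Theorem 4.1.** *If $v_1\ge v_2\ge\dots\ge v_\tau$ are monotone $[0,1]$-valued games on $[m]$, then*

$$\sum_{j=1}^m\max_tSV_j(v_t)\le9m^{1/3}.$$

*Proof.* Let $g_j$ be a game in the chain at which player $j$ attains its maximum. Relabel the players so that $g_1\ge\dots\ge g_m$. Put $r=\lfloor m^{2/3}\rfloor$, and cut $[m]$ into $K=\lceil m/r\rceil$ consecutive blocks $I_1,\dots,I_K$ of size at most $r$. Set $f_0\equiv1$, $f_K\equiv0$, and $f_a=g_{\max I_a}$ for $0<a<K$. Then $f_{a-1}\ge g_j\ge f_a$ for $j\in I_a$.

Fix a block $I_a$ and $s\in(0,1)$. For $l\in I_a$, define

$$W_l=\sum_{j\in I_a,\ j\le l}(x_j-s),\qquad Z=W_{\max I_a},\qquad M=\max\Big\{0,\max_{l\in I_a}W_l\Big\}.$$

Let $g'_l=g_{l+1}$ for $l<\max I_a$, and $g'_l=f_a$ for $l=\max I_a$. Summation by parts gives, pointwise,

$$\sum_{j\in I_a}(x_j-s)g_j=Zf_a+\sum_{l\in I_a}W_l(g_l-g'_l)\le Zf_a+M(f_{a-1}-f_a).\tag{3}$$

The function $M$ is increasing. So is $Z-M$, because it is a minimum of suffix sums. Two applications of Harris's inequality give

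$$\operatorname{Cov}_s(M,f_a)\ge0,\qquad\operatorname{Cov}_s(M,f_{a-1})\le\operatorname{Cov}_s(Z,f_{a-1})=\mathbb E_s[Zf_{a-1}].$$

Doob's $L^2$ inequality gives $\mathbb E_sM\le2(\mathbb E_sZ^2)^{1/2}\le2\sqrt{rs(1-s)}$. Taking expectations in (3), we obtain

$$\sum_{j\in I_a}\mathbb E_s[(x_j-s)g_j]\le\mathbb E_s[Z(f_{a-1}+f_a)]+2\sqrt{rs(1-s)}\;\mathbb E_s[f_{a-1}-f_a].$$

Divide by $s(1-s)$, integrate, and sum over $a$. The last term telescopes, so (1) yields

$$\sum_jSV_j(g_j)\le\sum_{a=1}^K\sum_{j\in I_a}\big(SV_j(f_{a-1})+SV_j(f_a)\big)+2\sqrt r\int_0^1\frac{ds}{\sqrt{s(1-s)}}.$$

The constant games $f_0$ and $f_K$ contribute nothing. Each other $f_a$ is counted only on $I_a\cup I_{a+1}$ and contributes at most one. The total is at most $K-1+2\pi\sqrt r\le(2+2\pi)m^{1/3}<9m^{1/3}$. □

**Corollary 4.2.** *For monotone utilities, the payout is at most $9m^{1/3}H_k$ under equal split and at most $9km^{1/3}$ under S-Shapley value.*

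*Proof.* Let $y_j=\max_tSV_j(v_{A_t})$. Under equal split, the members of $d_j$ collect at most $y_jH_k$ in total. S-Shapley values are nonnegative and top-down, so each member collects at most $y_j$. Apply Theorem 4.1. □

### 4.2 A Market with a Large Payout

We build a market in which value moves from one group of shards to the next. Each group is paid before the value moves on. Let $K,h,\rho,c$ be positive integers with

$$h\ge36K,\qquad5K^2h\le m,\qquad\rho\le h,\qquad\rho c\le k-1.\tag{4}$$

Choose disjoint *groups* $G_1,\dots,G_K$ of $w=4Kh$ shards each, and $K$ further shards $e_1,\dots,e_K$. In each shard $j$ of a group, fix an owner $z_j$, called its *anchor*, and disjoint *batches* $B_{j,1},\dots,B_{j,\rho}$ of $c$ other owners each. Partition shard $e_a$ into nonempty sets $C_{a,1},\dots,C_{a,\rho}$. For $a\in[K]$ and $b\in[\rho]$, set

$$q_{a,b}=2(K+a-1)h+b,$$

so that $w/2<q_{a,b}\le w$.

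A coalition *satisfies clause* $(a,b)$ if it meets $C_{a,b}$ and also meets $\{z_j\}\cup B_{j,b}$ for at least $q_{a,b}$ shards $j\in G_a$. Let $\mathcal U(S)=1$ if $S$ satisfies some clause, and $\mathcal U(S)=0$ otherwise. This utility is monotone.

**Lemma 4.3.** *For this utility:*

1. *Some exit sequence has S-Shapley payout at least $K\rho(H_{c+1}-1)/4$.*
2. *If $\rho=1$ and $c=k-1$, every top-down rule has an exit sequence with payout at least $K(H_k-1)/4$.*

*Proof.* Run through the pairs $(a,b)$ in lexicographic order. In *stage* $(a,b)$, the batches $B_{j,b}$ with $j\in G_a$ exit, and then $C_{a,b}$ exits.

Fix a stage and give the shards independent uniform arrival times. Let $j^*$ be the $q_{a,b}$-th shard of $G_a$ to arrive. Let $E$ be the event that $e_a$ precedes $j^*$ and, for every $a'>a$, at most $2(K+a'-1)h$ shards of $G_{a'}$ precede $j^*$.

We first show that $\Pr(E)\ge1/4$. Shard $e_a$ precedes $j^*$ with probability $q_{a,b}/(w+1)\ge1/2$. Define $s\in(0,1)$ by $ws=2(K+a-1)h+3h/2$. In each group, the number of arrivals by time $s$ has mean $ws$ and variance at most $Kh$. Chebyshev's inequality gives two bounds:

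- Since $q_{a,b}\le ws-h/2$, shard $j^*$ arrives after time $s$ with probability at most $4K/h$.
- Group $G_{a+i}$ exceeds its allowed count by time $s$ with probability at most $(K/h)(2i-3/2)^{-2}$. These bounds sum over $i\ge1$ to less than $5K/h$.

Hence $\Pr(E)\ge1/2-9K/h\ge1/4$.

Suppose that $E$ holds. Let $A$ be the market at any moment while the batches of this stage are exiting, and consider $A\cap(d(R_{j^*})\cup T)$ for $T\subseteq d_{j^*}$. Earlier clauses fail because their sets $C_{a',b'}$ have left. Clauses $(a,b')$ with $b'>b$ fail because at most $q_{a,b}$ shards of $G_a$ are met. Clauses of later groups fail by the definition of $E$. For clause $(a,b)$, the set $C_{a,b}$ is present, as are the anchors of the $q_{a,b}-1$ preceding shards of $G_a$. Therefore

$$\mathcal U_A(d(R_{j^*})\cup T)=\mathbf 1\big[T\text{ meets }A\cap(\{z_{j^*}\}\cup B_{j^*,b})\big].\tag{5}$$

When $i$ members of the batch remain, each has Shapley value $1/(i+1)$ in game (5). All other marginal contributions are nonnegative. By (2), the stage pays at least $\Pr(E)\sum_{i=1}^c1/(i+1)$. Summing over the $K\rho$ stages proves part 1.

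For part 2, $\mathcal U(S)$ depends only on which shards $S$ meets. In stage $a$, reduce each shard of $G_a$ to one member by greedy exits, and then empty $e_a$ by greedy exits. While $G_a$ is being reduced, $v_A$ is constant and equals the corresponding game above. By (5), $j^*$ has marginal contribution one on $E$, so

$$\sum_{j\in G_a}SV_j(v_A)\ge\frac14.\tag{6}$$

The exits from $G_a$ thus pay at least $(H_k-1)/4$. The greedy exits from $e_a$ have nonnegative payments. □

**Theorem 4.4.** *For monotone utilities, every top-down rule has worst-case payout $\Omega(m^{1/3}\ln k)$, and equal split attains this order. The order $m^{1/3}$ in Theorem 4.1 is optimal.*

*Proof.* For $m\ge180$, apply Lemma 4.3(2) with $K=\lfloor(m/180)^{1/3}\rfloor$ and $h=36K$. Summing (6) over the groups also shows that the peaks of the chain $(v_{A_t})$ sum to at least $K/4$.

For $m<180$, take $\mathcal U(S)=\mathbf 1[S\cap d_1\ne\emptyset]$. Greedy exits from $d_1$ pay at least $H_k$. The upper bound is Corollary 4.2. □

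## 5 EXIT PAYOUT OF S-SHAPLEY VALUE

In this section, we determine the worst case of S-Shapley value for monotone utilities. Section 5.1 gives a second upper bound, and Section 5.2 shows that the bounds together are tight.

### 5.1 An Upper Bound for Large Shards

For a fixed order of the shards, each shard is decisive during one interval of exit times. Only members who leave during that interval are paid. Since the order is random, a short interval usually contains few exits from the decisive shard.

**Lemma 5.1.** *For a monotone utility and any real $r>0$, the S-Shapley payout is at most*

$$\frac nr+2\sum_{a=1}^m\ln^+\frac ra.$$

*In particular, it is at most $\sqrt{8n}$, and at most $3m+2m\ln(k/m)$ when $k\ge m$.*

*Proof.* The payout is linear in $\mathcal U=\int_0^1\mathbf 1[\mathcal U>\theta]\,d\theta$, so assume that $\mathcal U$ is $\{0,1\}$-valued. Payments are nonnegative, so assume also that all $n$ owners exit.

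Let $\ell(R)$ be the number of $t\in[n]$ with $v_{A_t}(R)=1$. Then $\ell$ is monotone, and $v_{A_t}(R)=1$ exactly when $t\le\ell(R)$. For $j\notin R$, define the integer interval

$$J(R,j)=\big(\ell(R),\ \ell(R\cup\{j\})\big].$$

Let $c(R,j)$ be the number of $t\in J(R,j)$ with $p_t\in d_j$.

Fix $R$ and $j$, and consider the games $g^t(T)=\mathcal U_{A_t}(d(R)\cup T)$ on $d_j$. If $t\notin J(R,j)$, then $g^t$ is constant. If $t<t'$, then $g^{t'}(T)\le g^t(T\setminus\{p_t\})\le g^t(T)$. Lemma 3.4, with last game zero, gives

$$\sum_{t:\,p_t\in d_j}SV_{p_t}(g^t)\le H_{c(R,j)}.$$

Now order the shards at random. For the shard $j$ in position $b$, write $c_b=c(R_j,j)$ and $\lambda_b=|J(R_j,j)|$. By (2) and telescoping,

$$\text{payout}\le\sum_{b=1}^m\mathbb E[H_{c_b}],\qquad\sum_{b=1}^m\lambda_b\le n.\tag{7}$$

Fix $b$. If $b\le m/2$, condition on the set of the first $b-1$ shards. The shard in position $b$ is then uniform among $\mu=m-b+1$ candidates, whose intervals share their left endpoint. If $b>m/2$, condition on the set of the first $b$ shards. The shard is then uniform among $\mu=b$ candidates, whose intervals share their right endpoint. In both cases $\mu\ge m/2$ and the intervals are nested.

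Number the candidates so that their interval lengths satisfy $\lambda^{(1)}\ge\dots\ge\lambda^{(\mu)}$, and let $c^{(a)}$ be the corresponding counts. Different shards have different exit times, so $\lambda^{(a)}\ge\sum_{a'\ge a}c^{(a')}$. Hence $\sum_a\lambda^{(a)}\ge\sum_aa\,c^{(a)}$.

For every integer $c\ge0$ and real $y>0$, we have $H_c-c/y\le\ln^+y$. Indeed, for $c\ge1$, $H_c\le1+\ln c\le\ln y+c/y$. The conditional expectation of $H_{c_b}-\lambda_b/r$ is therefore at most

$$\frac1\mu\sum_{a=1}^\mu\Big(H_{c^{(a)}}-\frac{a\,c^{(a)}}r\Big)\le\frac2m\sum_{a=1}^m\ln^+\frac ra.$$

Summing over $b$ and using (7) proves the first claim.

Finally, $\sum_{a=1}^m\ln^+(r/a)\le\int_0^m\ln^+(r/x)\,dx$. This integral is at most $r$, and it equals $m\ln(er/m)$ for $r\ge m$. Take $r=\sqrt{n/2}$ and $r=k$, respectively. □

### 5.2 The Tight Bound

**Theorem 5.2.** *For all $m\ge1$ and $k\ge2$, the worst-case payout of S-Shapley value over monotone utilities is*

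$$\Lambda(m,k)=\Theta\Big(\min\big\{km^{1/3},\ \sqrt{mk},\ m\ln(2+k/m)\big\}\Big).$$

*Equivalently,*

$$\Lambda(m,k)=\begin{cases}\Theta(n^{1/3}k^{2/3})&\text{if }k\le n^{1/4},\\ \Theta(\sqrt n)&\text{if }n^{1/4}\le k\le n^{1/2},\\ \Theta\big(\frac nk\ln(2+k^2/n)\big)&\text{if }k\ge n^{1/2}.\end{cases}$$

*Proof.* The upper bounds follow from Corollary 4.2 and Lemma 5.1, using $\sqrt{8n}\le3m$ when $k<m$. For the lower bound there are three cases.

If $m<180$, the claimed order is $O(\ln k)$, and Theorem 4.4 suffices.

If $m\ge180$ and $k\le m$, choose

$$K=\Big\lfloor\min\big\{(m/180)^{1/3},(m/k)^{1/2}\big\}\Big\rfloor,\quad h=\Big\lfloor\frac m{5K^2}\Big\rfloor,\quad\rho=\min\{h,k-1\},\quad c=1.$$

These satisfy (4). Since $h\ge m/(10K^2)\ge k/10$, we have $\rho\ge k/10$. Lemma 4.3(1) gives a payout of at least $Kk/80=\Omega(\min\{km^{1/3},\sqrt{mk}\})$.

If $k>m\ge180$, choose $K=1$, $h=\rho=\lfloor m/5\rfloor$, and $c=\lfloor(k-1)/h\rfloor$. Again (4) holds, and $c+1\ge k/h\ge5k/m$. Lemma 4.3(1) gives a payout of at least

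$$\frac m{40}\ln\frac{5k}{em}=\Omega\big(m\ln(2+k/m)\big).\qquad\square$$

**Arbitrage.** Suppose that an owner receives her current value when she joins her assigned shard, and refunds her current value when she withdraws. In a *round trip*, all owners join an empty market and then all withdraw. The broker ends with no data. Under Shapley value, the net transfer is zero by Proposition 3.3.

**Corollary 5.3.** *Under S-Shapley value, the owners' largest joint round-trip profit over monotone utilities lies between $\Lambda(m,k)-H_n$ and $\Lambda(m,k)$. It is $\Theta(\Lambda(m,k))$ once $m$ exceeds an absolute constant.*

*Proof.* Joining in the reverse of an exit order earns the payout of that order. Refunds are nonnegative, which gives the upper bound. For the lower bound, let the lowest-valued owner withdraw at each step. She refunds at most $\mathcal U(A)/|A|\le1/|A|$, so the refunds total at most $H_n$. Theorem 4.4 gives $\Lambda(m,k)\ge2H_n$ for all sufficiently large $m$, uniformly in $k\ge2$. □

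Coordination is essential here. If exits are uniformly random, every top-down rule has expected payout $\sum_t\mathbb E[\mathcal U(A_t)/|A_t|]\le H_n$.

## 6 OTHER UTILITY CLASSES

In this section, we prove the remaining rows of Table 1.

### 6.1 Submodular Utilities

A utility is *submodular* if an owner's marginal contribution never increases as the coalition grows.

**Theorem 6.1.** *Over monotone submodular utilities, the worst-case payout of S-Shapley value is exactly $H_mH_k$. No top-down rule has a smaller worst case.*

*Proof.* Form a random coalition $S_{b,c}$ by choosing $b$ shards uniformly and then $c$ members uniformly from each chosen shard. Define

$$\Phi(A)=\sum_{b=1}^m\sum_{c=1}^k\frac{\mathbb E[\mathcal U_A(S_{b,c})]}{bc}\in[0,H_mH_k].$$

Let $p\in A\cap d_j$. Since $\Pr(p\in S_{b,c})=bc/(mk)$,

$$\Phi(A)-\Phi(A\setminus\{p\})=\frac1{mk}\sum_{b,c}\mathbb E\big[\mathcal U_A(S_{b,c})-\mathcal U_A(S_{b,c}\setminus\{p\})\ \big|\ p\in S_{b,c}\big].$$

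Enlarge $S_{b,c}$ by adding all members of its chosen shards other than $d_j$. By submodularity, this cannot increase the marginal contribution of $p$. After the enlargement, the right side equals $SSV_p(A)$, conditioned term by term on shard $j$ having position $b$ and $p$ having position $c$ within it. This is the stratification in [14, Theorem 5.6]. Thus $SSV_p(A)\le\Phi(A)-\Phi(A\setminus\{p\})$, and telescoping gives the upper bound.

For the lower bound, take $\mathcal U(S)=\mathbf 1[S\ne\emptyset]$ and empty the shards one at a time by greedy exits. With $b$ nonempty shards and $c$ members in the current one, any top-down rule pays at least $1/(bc)$. □

### 6.2 Majority Vote

Majority vote is the standard aggregation for sharded classifiers [1, 14]. Consider binary labels and one validation point. Let $u_j(T)\in\{0,1\}$ indicate that the model trained on $T\subseteq d_j$ is correct, with $u_j(\emptyset)=0$. Empty shards abstain. The utility is one if correct votes strictly outnumber wrong votes, and zero otherwise. For several validation points, we take the average.

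We call the learners *monotone* if every $u_j$ is monotone. The utility itself need not be monotone, since a new shard can add a wrong vote.

**Theorem 6.2.** *For majority votes of monotone learners, the S-Shapley payout is at most $18\sqrt m\,H_k$. Every top-down rule has worst-case payout $\Omega(\sqrt m\ln k)$ on this class.*

*Proof.* By linearity, consider one validation point. Let $p\in A\cap d_j$, and suppose that $\mu$ shards are nonempty. Let $V$ be the number of correct votes minus the number of wrong votes among the shards preceding $j$. Up to an additive constant,

$$\mathbb E[\mathcal U_A(d(R_j)\cup T)]=\Pr(V\in\{0,1\})\,u_j(T\cap A)-\Pr(V=1)\,\mathbf 1[T\cap A\ne\emptyset].$$

Hence $SSV_p(A)\le\Pr(V\in\{0,1\})\,SV_p(u_j(\cdot\cap A))$.

For $\mu\ge2$, condition on the arrival time $s$ of shard $j$. Then $V$ is a sum of $\mu-1$ independent signed Bernoulli variables, with variance $\sigma^2=(\mu-1)s(1-s)$. For $|\theta|\le\pi$,

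$$|\mathbb Ee^{\mathrm i\theta V}|=\big(1-4s(1-s)\sin^2(\theta/2)\big)^{(\mu-1)/2}\le e^{-2\sigma^2\theta^2/\pi^2}.$$

Fourier inversion bounds each point probability by $1/\sigma$. Integrating over $s$ gives $\Pr(V\in\{0,1\})\le2\pi/\sqrt{\mu-1}\le9/\sqrt\mu$. The bound $9/\sqrt\mu$ is trivial for $\mu=1$.

The resulting upper bounds on payments are nonnegative, so we may sum them over an extension of the sequence in which everyone exits. The $i$-th last shard to become empty has $\mu\ge i$ at each of its exits. By Lemma 3.4, its members collect at most $9H_k/\sqrt i$. Summing over $i$ proves the upper bound.

For the lower bound, let $\nu=\lfloor(m-1)/2\rfloor$. Let $\nu$ shards be wrong whenever they are nonempty, and let the others be correct whenever they are nonempty. A correct shard has value $\Pr(V=0)\ge0$. If $m$ is even, first empty one correct shard by greedy exits, at nonnegative payments.

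There are now $\nu+1$ correct shards. For each of them, given $s$, we have $V=Y-Y'$ with $Y,Y'$ independent and $\mathrm{Bin}(\nu,s)$. By Chebyshev's inequality, $Y$ has mass at least $3/4$ on at most $2\sqrt\nu+1$ integers. By Cauchy–Schwarz,

$$\Pr(V=0)\ge\frac9{16(2\sqrt\nu+1)}.$$

Reduce every correct shard to one member by greedy exits. The game $v_A$ does not change, so the payout is at least $(\nu+1)(H_k-1)\Pr(V=0)=\Omega(\sqrt m\ln k)$. □

The lower bound needs only shards whose data carry a single label, and a learner that then predicts that label. The ensemble remains correct throughout the exits.

### 6.3 Arbitrary Utilities

**Theorem 6.3.** *Let $m\ge2$. Over all utilities, the worst-case payout is $\Theta(n)$ for S-Shapley value and $\Theta(m\ln k)$ for the best top-down rule.*

*Proof.* Marginal contributions are at most one. Hence S-Shapley value pays at most $n$, and equal split pays at most $mH_k$.

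For the first lower bound, list the owners $p_1,\dots,p_n$ by cycling through the shards. Call the last member of each shard its anchor. For nonempty $S$, let $\mathcal U(S)=1$ if $S$ omits the anchor of the shard containing its earliest-listed member, and $\mathcal U(S)=0$ otherwise.

Fix $t\le n-m$, and let $S\subseteq A_t$ be the predecessors of $p_t$ in the random order. Every other shard met by $S$ has its anchor in $S$. If the anchor of $p_t$'s shard precedes her, then $\mathcal U(S)=\mathcal U(S\cup\{p_t\})=0$. Otherwise $\mathcal U(S\cup\{p_t\})=1$, and $\mathcal U(S)=0$ whenever $p_{t+1}\in S$. Thus $SSV_{p_t}(A_t)\ge1/4$, and the first $n-m$ exits pay at least $n/8$.

For the second lower bound, let $\mathcal U(S)$ indicate that $|S\cap d_{j-1}|=1$ and $|S\cap d_j|\ge2$ for some $j\ge2$. Reduce $d_1,d_2,\dots,d_m$ in turn to one member by greedy exits. While $d_1$ is being reduced, $v_A\equiv0$. While $d_j$ is being reduced for $j\ge2$, we have $v_A(R)=\mathbf 1[\{j-1,j\}\subseteq R]$, so shard $j$ has value $1/2$. Every top-down rule therefore pays at least $(m-1)(H_k-1)/2$. □

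## 7 CONCLUSION AND FUTURE WORK

We determined how much current prices can add up to over the life of a sharded market. Shapley value keeps the total logarithmic. Giving each shard its Shapley value forces a worst case of order $m^{1/3}\ln k$ for monotone utilities, and under S-Shapley value it can reach order $\sqrt n$. Diminishing returns bring the total down to $H_mH_k$.

These are worst-case bounds, and we have not measured payouts on real data. Two theoretical questions remain open: the best constant in Theorem 4.1, and the worst-case payout when shards are themselves divided into further levels.
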